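# On the Treewidth Gap between Logic Programming and SETAF: The Exponential Cost of Capturing Partial Stable and Regular Models Together

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alcântara, Cordeiro and Sá showed that every Normal Logic Program (NLP) has one framework with sets of attacking arguments (SETAF) that reproduces its partial stable, well-founded, regular, stable and $L$-stable models. We ask how much treewidth such a framework needs. We allow any number of auxiliary arguments and require only that labellings restrict to the intended models. Our main result is that some programs of treewidth $k$ force treewidth $2^{\Omega(k)}$ on every SETAF whose complete labellings give their partial stable models and whose preferred labellings give their regular models. The bound is unconditional, and $2^{O(k)}$ suffices for these two semantics. The cost comes from combining them: regular models alone need treewidth $O(k^2)$, and the other four semantics together need $\Theta(k\log k)$ in the worst case. For all five, the worst case lies between $2^{\Omega(k)}$ and $2^{O(k\log k)}$. The exponential lower bound also holds for tight programs that preserve both semantics, and for clausal encodings in which unit propagation falsifies unfounded atoms.

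**Keywords:** Abstract Argumentation, SETAF, Logic Programming Semantics, Treewidth, Lower Bounds

## 1 Introduction

Logic programming and argumentation have been compared ever since Dung (1995) translated NLPs into Abstract Argumentation Frameworks (AAFs). The comparison concerns five pairs of semantics. Partial stable, well-founded, regular, stable and $L$-stable models are matched, respectively, with complete, grounded, preferred, stable and semi-stable labellings. Caminada et al. (2015) showed that the standard translation into AAFs respects the first four pairs but not the last.

Collective attacks (Nielsen and Parsons 2006) remove this mismatch. König et al. (2022) and Alcântara et al. (2024) associate a SETAF with each NLP, and the latter prove that this one framework respects all five pairs. They also transform every NLP into a Redundancy-Free Atomic Logic Program (RFALP), a kind of program that corresponds one-to-one to a SETAF. They conclude that NLPs and SETAFs are essentially one formalism, and propose using the connection to transfer techniques and obtain better algorithms.

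Whether algorithms transfer depends on what happens to the structure of a program. On both sides, a standard measure of structure is treewidth, which governs the cost of dynamic programming (Dvořák et al. 2012, 2022; Hecher 2022). The translation above does not keep treewidth bounded (Example 1). That could be a defect of one construction, so we study all possible translations.

The closest earlier results concern stable models. Hecher (2022) translates programs of treewidth $k$ into propositional formulas of treewidth $O(k\log k)$. Under the Exponential Time Hypothesis, efficient reductions to formulas or to tight programs cannot do better (Hecher 2022; Fandinno and Hecher 2021). Lifschitz and Razborov (2006) give a conditional lower bound on size when auxiliary atoms are forbidden. Amarilli et al. (2017) remove cycles from Boolean circuits at an exponential cost in treewidth.

We show that for three-valued semantics an exponential cost is unavoidable. The table gives the worst-case treewidth of the best SETAF for a program of treewidth $k$.

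| Semantics captured by one SETAF | Treewidth | Results |
|---|---|---|
| Partial stable, with any of well-founded, stable, $L$-stable | $\Theta(k\log k)$ | Theorems 5, 14 |
| Regular alone | $O(k^2)$ | Proposition 6 |
| **Partial stable and regular**, with any of well-founded, stable | $2^{\Theta(k)}$ | Theorems 3, 13 |
| All five | $2^{\Omega(k)}$ and $2^{O(k\log k)}$ | Theorems 5, 13 |

The main result is Theorem 13, and three features give it its scope:

- It uses no complexity assumption, and it limits neither the size of the SETAF nor the time spent finding it.
- The translation need not be modular, bijective or order-preserving. Only the restrictions of labellings to the original atoms matter.
- The hard programs are small. At size $N$ they have treewidth $O(\log N)$, while every SETAF capturing both semantics has treewidth $N^{\Omega(1)}$.

The idea is as follows. A complete labelling that leaves an atom undecided must certify that the atom can still be derived. Capturing regular models forces this certificate to be repaired, as rules become blocked, by deciding further labels. A label can be decided only once, so a narrow framework admits few repairs. We construct programs that require exponentially many.

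Section 2 fixes the definitions. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 treats RFALPs and clausal encodings, and Section 6 concludes. Proofs are in Appendix A.

## 2 Preliminaries

We write $1,\frac12,0$ both for the labels $\mathtt{in},\mathtt{undec},\mathtt{out}$ and for the values true, undefined, false. The values $0$ and $1$ are *decided*. The information order $\sqsubseteq$ places $\frac12$ below $0$ and $1$, and extends pointwise to vectors. The operations $\min$, $\max$ and $x\mapsto 1-x$ are $\sqsubseteq$-monotone.

### 2.1 SETAF

**Definition 1** (Nielsen and Parsons 2006; Flouris and Bikakis 2019). A SETAF is a pair $\mathfrak A=(\mathcal A,\mathit{Att})$ with $\mathcal A$ finite and $\mathit{Att}\subseteq(2^{\mathcal A}\setminus\{\emptyset\})\times\mathcal A$. It is an AAF if all attacking sets are singletons. A labelling $\mathcal L:\mathcal A\to\{0,\frac12,1\}$ is *complete* if, for every argument $a$,
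$$\mathcal L(a)=1-\max_{(\mathcal B,a)\in \mathit{Att}}\ \min_{b\in\mathcal B}\mathcal L(b),\tag{1}$$
where $\max\emptyset=0$. A complete labelling is

- *grounded* if it is $\sqsubseteq$-least among the complete labellings;
- *preferred* if it is $\sqsubseteq$-maximal among them;
- *stable* if it decides every argument;
- *semi-stable* if its set of undecided arguments is inclusion-minimal among them.

We do not require attacks to be minimal. Deleting non-minimal attacks does not change (1) and cannot increase treewidth.

### 2.2 Logic Programs and Semantics

An NLP $P$ is a finite set of rules $a\leftarrow a_1,\dots,a_m,\mathtt{not}\ b_1,\dots,\mathtt{not}\ b_n$. Its set of atoms is $\mathit{HB}_P$. For $Y\subseteq \mathit{HB}_P$, delete the rules that negate an atom of $Y$ and erase the negative literals from the others. Let $\Gamma(Y)$ be the least model of the result.

An interpretation is a pair $\langle T,F\rangle$ of disjoint sets of true and false atoms, also viewed as a map into $\{0,\frac12,1\}$. Put
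$$\Omega_P\langle T,F\rangle=\langle\,\Gamma(\mathit{HB}_P\setminus F),\ \mathit{HB}_P\setminus\Gamma(T)\,\rangle .$$
This is a $\sqsubseteq$-monotone operator on interpretations (Przymusinski 1990).

**Definition 2.** The *partial stable models* of $P$ are the fixpoints of $\Omega_P$. Among them, the *well-founded* model is the $\sqsubseteq$-least, the *regular* models are the $\sqsubseteq$-maximal, the *stable* models decide every atom, and the *$L$-stable* models have an inclusion-minimal set of undefined atoms.

Definitions 1 and 2 give the same semantics as in Alcântara et al. (2024). They compare only the true parts, but in a complete labelling or partial stable model the false part is a monotone function of the true part.

Every partial stable model is *supported*: the value of an atom is the maximum, over its rules, of the minimum value of a body literal. A program is *tight* if the dependency of heads on positive body atoms is acyclic. An acyclic positive program has only one two-valued supported model, so for tight programs every supported interpretation is partial stable (cf. Fages 1994). RFALPs have no positive body atoms and are therefore tight.

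### 2.3 Treewidth and Capturing

A tree decomposition of a graph assigns a *bag* of vertices to each node of a tree. Every edge must lie in a bag, and the nodes containing any one vertex must form a nonempty subtree. Its width is the largest bag size minus one. Treewidth is the least possible width.

**Definition 3.** The treewidth of a program or CNF formula is that of its *primal graph*, which joins atoms occurring in a common rule or clause. The treewidth of a SETAF is that of its *incidence graph*, with directions ignored. This graph has the arguments and attacks as vertices. Each attack $(\mathcal B,a)$ has an edge from every member of $\mathcal B$ and an edge to $a$.

Incidence treewidth exceeds primal treewidth by at most one. Our lower bounds thus also apply to the primal treewidth of SETAFs.

**Definition 4.** A SETAF with $\mathit{HB}_P\subseteq\mathcal A$ *captures* the partial stable models of $P$ if they are exactly the restrictions to $\mathit{HB}_P$ of its complete labellings. Capturing well-founded, regular, stable and $L$-stable models is defined likewise, using grounded, preferred, stable and semi-stable labellings.

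Comparison by restriction is customary when auxiliary arguments are allowed (Dvořák and Woltran 2011; Dyrkolbotn 2014). The framework $\mathfrak A_P$ of Alcântara et al. (2024) omits underivable atoms. Once these are restored, each attacked by a fresh unattacked argument, it captures all five semantics.

**Example 1.** Take the fact $a_0$ and, for $1\le i\le n$, the rules $a_i\leftarrow a_{i-1},\mathtt{not}\ b_i$ and $b_i\leftarrow\mathtt{not}\ b_i$. This program has treewidth $2$. In $\mathfrak A_P$, however, $b_j$ attacks $a_i$ whenever $j\le i$, so the treewidth is at least $\lfloor n/2\rfloor$.

## 3 From NLP to SETAF with Bounded Treewidth

Throughout this section, $P$ has treewidth at most $k$, where $k\ge2$. For fixed $k$, every framework we construct has size linear in that of $P$. Programs such as the one in Example 1 are easy to handle with auxiliary arguments.

**Proposition 1.** If $P$ is tight, some SETAF of treewidth at most $2k+2$ captures all five semantics of $P$.

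For programs with positive loops, we write the usual dynamic programming algorithm as a circuit (cf. Chen 2004).

**Lemma 2.** Let $\psi(X,Y)$ be a CNF with a tree decomposition of width $K$ and degree at most three. There is an acyclic AND/OR circuit, whose inputs are the $Y$-literals occurring in $\psi$, with these properties:

1. Each node holds $2^{O(K)}$ gates. They read only $Y$-literals over its bag and gates held at the same or an adjacent node.
2. For each node and each assignment $\xi$ to the $X$-variables in its bag, a gate at that node computes whether $\xi$ extends to an assignment of $X$ satisfying $\psi(X,Y)$.

An atom lies outside $\Gamma(Y)$ exactly when some set closed under the remaining rules omits it. Applying Lemma 2 to this condition lets an AAF compute $\Omega_P$.

**Theorem 3.** Some AAF of treewidth $2^{O(k)}$ captures the partial stable, well-founded, regular and stable models of $P$.

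A second method guesses a two-valued description of a model and checks it. The check uses the local orderings of Hecher (2022).

**Lemma 4.** Fix a tree decomposition of $P$ of width at most $k$ and degree at most three. There are CNFs $\varphi_1$ and $\varphi_2$ with variables $\mathsf t_a$ ("$a$ is true") and $\mathsf f_a$ ("$a$ is false"), among others, whose models describe exactly the partial stable models and the regular models, respectively. They have decompositions on the same tree, of widths $O(k\log k)$ and $2^{O(k\log k)}$, in which $\mathsf t_a$ and $\mathsf f_a$ occur wherever $a$ does.

**Theorem 5.**

1. Some AAF of treewidth $O(k\log k)$ captures the partial stable, well-founded, stable and $L$-stable models of $P$.
2. Some AAF of treewidth $2^{O(k\log k)}$ captures all five semantics of $P$.

The first item omits regular models. These are also inexpensive on their own.

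**Proposition 6.** Some AAF of treewidth $O(k^2)$ captures the regular models of $P$.

## 4 On the Treewidth Needed by SETAFs

We now show that polynomial treewidth cannot serve partial stable and regular models at once.

### 4.1 A Deletion Game

Consider the complete binary tree of depth $d$. Its nodes are the binary words of length at most $d$, and its root is $\varepsilon$. Write $[d]=\{1,\dots,d\}$. For a leaf $i$ and $h\in[d]$, let $\mathit{sib}(i,h)$ be the sibling of the length-$h$ prefix of $i$.

Take an atom $p_v$ for each node $v$. Each inner node has a *tree rule*, and each leaf $i$ has a rule $\rho_{i,S}$ for every $S\subseteq[d]$:
$$p_v\leftarrow p_{v0},p_{v1}\qquad\qquad \rho_{i,S}:\quad p_i\leftarrow \{p_{\mathit{sib}(i,h)}\mid h\in S\}.$$

**Definition 5.** A *position* is a set $D$ of pairs $(i,S)$ such that $(i,S)\in D$ and $S'\subseteq S$ imply $(i,S')\in D$. Let $Q_D$ consist of the tree rules and the rules $\rho_{i,S}$ with $(i,S)\notin D$. The position is *live* if $Q_D$ derives $p_\varepsilon$.

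An *orientation* $\pi$ designates a first and a second child of each inner node. Let $S_\pi(i)$ be the set of $h$ for which the length-$h$ prefix of $i$ is a second child. We call $\pi$ *legal* for $D$ if $(i,S_\pi(i))\notin D$ for every leaf $i$.

**Lemma 7.** A position is live iff it has a legal orientation.

The game starts with $D=\emptyset$. In each round, Prover names a legal orientation $\pi$. Adversary then chooses a leaf $i$ and adds to $D$ all pairs $(i,S)$ with $S\subseteq S_\pi(i)$. Each move thus destroys Prover's current derivation. Adversary's aim is to do this many times while leaving some derivation intact.

**Example 2.** For $d=1$, the leaf rules are the facts $p_0$ and $p_1$ together with $p_0\leftarrow p_1$ and $p_1\leftarrow p_0$. Prover must rely on one of the facts, and Adversary deletes it. The position stays live, but the loop must now be entered from the other side.

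**Lemma 8.** Adversary has a strategy under which the position stays live through the first $(3^d-1)/2$ rounds.

The next lemma turns the game into a lower bound for certificates that can change only by becoming more decided.

**Lemma 9.** Consider a set of objects, each object $\omega$ having a live position $D(\omega)$ and a vector $\tau(\omega)\in\{0,\frac12,1\}^\ell$. Suppose that:

- **(Extension)** Some object has position $\emptyset$. For every $\omega$ and every live position $D'\supseteq D(\omega)$, some $\omega'$ has $D(\omega')=D'$ and $\tau(\omega)\sqsubseteq\tau(\omega')$.
- **(Mixing)** Whenever objects $\omega_i$, one for each leaf $i$, have the same vector, the position $\{(i,S)\mid (i,S)\in D(\omega_i)\}$ is live.

Then $\ell\ge(3^d-1)/2$.

### 4.2 Program Construction

Two obstacles stand between Lemma 9 and arbitrary SETAFs. First, a decomposition of the SETAF may scatter the atoms controlling the rules of one leaf. We therefore provide many interchangeable *cells* and assign rules to them after seeing the decomposition.

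Second, an extension of a model need not lift to an extension of a given labelling. We therefore fit each cell with a *lock*, which blocks the cell's rule when it opens. A lock can open exactly when two large sets intersect. A narrow framework cannot certify that they are disjoint, so it must remain able to open the lock.

A *choice atom* $c$ is one defined by $c\leftarrow\mathtt{not}\ c'$ and $c'\leftarrow\mathtt{not}\ c$, with $c'$ fresh.

**Definition 6.** For $d\ge1$ put $n=2^d$, $r=5d+4$ and $m=2^r=16n^5$. The program $P_d$ contains the tree rules and has $2n^2$ cells for each leaf. For each cell $e$ of leaf $i$ and each $S\subseteq[d]$, it has a choice atom $c_{e,S}$ and the rule
$$p_i\leftarrow\{p_{\mathit{sib}(i,h)}\mid h\in S\},\ c_{e,S},\ \mathtt{not}\ x_e .\tag{2}$$
The lock of $e$ has two sides, $1$ and $2$, each with $4m$ *slots*. A slot $s$ has a choice atom $y_s$, and a choice atom $c_{s,z}$ for each *key* $z\in\{0,1\}^r$. All atoms of the lock are private to $e$, and its rules are
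$$\begin{aligned}
&b_j^0\leftarrow\mathtt{not}\ b_j^1,\ \mathtt{not}\ u\qquad b_j^1\leftarrow\mathtt{not}\ b_j^0,\ \mathtt{not}\ u &&(1\le j\le r)\\
&a_\sigma\leftarrow y_s,\ c_{s,z},\ b_1^{z_1},\dots,b_r^{z_r} &&(s\text{ a slot of side }\sigma,\ z\text{ a key})\\
&u\leftarrow\mathtt{not}\ u,\ \mathtt{not}\ a_\sigma &&(\sigma=1,2)\\
&x_e\leftarrow\mathtt{not}\ u .
\end{aligned}$$

A side *offers* the key $z$ if $y_s$ and $c_{s,z}$ are true for one of its slots $s$.

**Lemma 10.** The program $P_d$ has size $2^{O(d)}$ and treewidth at most $10d+14$. Every two-valued assignment to its choice atoms extends to a partial stable model. If a partial stable model $\mathcal M$ decides all choice atoms, then:

1. $p_\varepsilon$ is not false iff it is derivable from the tree rules and those $\rho_{i,S}$ for which some cell $e$ of $i$ has $c_{e,S}$ true and $x_e$ not true;
2. if the two sides of the lock of $e$ offer no common key, then $x_e$ is undefined;
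3. if they offer a common key and $\mathcal M$ is regular, then $x_e$ is true.

### 4.3 Traces

We use the cut-and-paste method of communication complexity (Kushilevitz and Nisan 1997), which Mengel and Wallon (2020) apply to the width of CNF encodings. Here we also need the information crossing a cut to be monotone.

Fix a tree decomposition of width $w$ of the incidence graph of a SETAF. By duplicating bags, assume that it is rooted, that each node has at most two children, and that each vertex has its *own leaf*, whose bag contains it. Give each edge of the incidence graph a *home* node whose bag contains both its ends.

Extend labellings to attacks by $\mathcal L(\mathcal B,a)=\min_{b\in\mathcal B}\mathcal L(b)$. Deleting a set $C$ of edges from the decomposition tree leaves components called *regions*. A region *contains* the vertices in its bags.

**Definition 7.** A *port* is a pair $(x,R)$ such that the vertex $x$ is contained in the region $R$ and in some other region. The *$C$-trace* of a complete labelling has one entry for each port $(x,R)$. Take the values at the tails of those edges into $x$ whose home is in $R$. The entry is their maximum if $x$ is an argument and their minimum if $x$ is an attack, with $\max\emptyset=0$ and $\min\emptyset=1$.

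**Lemma 11.** There are at most $2|C|(w+1)$ ports. The $C$-trace is $\sqsubseteq$-monotone in the labelling, and it determines the $C'$-trace for every $C'\subseteq C$. If complete labellings $\mathcal L_R$, one for each region $R$, have the same $C$-trace, then some complete labelling with that trace agrees with $\mathcal L_R$ on each $R$.

We call this last operation *pasting*. The next lemma holds for a decomposition, in the form above, of any graph.

**Lemma 12.** Let $X_1,\dots,X_q$ be disjoint sets of at least $2qs$ vertices each, where $s\ge1$. One can delete $q-1$ tree edges and number the regions so that region $j$ contains at least $s$ members of $X_j$.

### 4.4 Lower Bounds

**Theorem 13 (Main theorem).** Every SETAF that captures both the partial stable models and the regular models of $P_d$ has treewidth at least
$$\tfrac14\left(\tfrac32\right)^d-1 .$$
Hence the worst-case treewidth needed to capture both semantics, for programs of treewidth $k$, is $2^{\Theta(k)}$.

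The first item of Theorem 5 is also optimal, with no complexity assumption.

**Theorem 14.** For each $h\ge2$ there is an NLP of treewidth at most $2h+2$ such that every SETAF capturing its partial stable models has treewidth at least $\log_3(h!)-1$.

## 5 On the Treewidth of RFALPs and Clausal Encodings

The program transformations of Alcântara et al. (2024) eliminate positive body atoms. By Proposition 1 and Theorem 13, no method of doing this can preserve both semantics with subexponential treewidth, even if it introduces new atoms.

**Corollary 15.** Let $P'$ be a tight program, for instance an RFALP. If its partial stable and regular models restrict exactly to those of $P_d$, then it has treewidth $2^{\Omega(d)}$.

Lemma 9 also applies to two-valued solving. Answer set solvers falsify atoms that have lost every possible derivation (Gebser et al. 2012). One may ask a CNF encoding to make this inference by unit propagation.

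Let $P_d^-$ be $P_d$ with the locks removed and each $x_e$ made a choice atom. Its treewidth is at most $2d+3$. Given values for some choice atoms, delete the rules (2) having a falsified literal and erase the choice literals from the other rules (2). Call $p_\varepsilon$ *unfounded* if the resulting rules and the tree rules do not derive it.

**Theorem 16.** Let $\psi$ be a CNF whose variables include $p_\varepsilon$ and the choice atoms of $P_d^-$. Suppose that:

1. the values of these atoms in any stable model extend to a model of $\psi$;
2. whenever values for some choice atoms make $p_\varepsilon$ unfounded, unit propagation from those values falsifies $p_\varepsilon$.

Then $\psi$ has treewidth at least $\frac12(\frac32)^d-1$.

Thus encodings of treewidth $O(k\log k)$, such as Hecher's, necessarily lose some of this propagation.

## 6 Conclusion and Future Works

NLPs and SETAFs express the same sets of models, but they can differ exponentially in treewidth. The gap appears when one framework must capture both partial stable and regular models, although each of the two needs only polynomial treewidth alone. The $L$-stable semantics, which caused the difficulty in earlier translations, can be added to the partial stable semantics at no asymptotic cost.

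Two gaps remain. For all five semantics together, our bounds differ by a factor $\log k$ in the exponent. For regular models alone, we have not determined whether $O(k^2)$ is optimal. It would also be useful to identify classes of programs, beyond the tight ones, for which polynomial treewidth suffices for all five semantics.

## Appendix A Proofs of Theorems

### A.1 Theorems and Proofs from Section 3

Fix a rooted decomposition of $P$ of width at most $k$, with at most two children per node and linearly many nodes. Place each rule at a node whose bag contains its atoms. For AAFs we bound primal treewidth, which suffices.

**Proof of Proposition 1.** Take arguments $a,\bar a$ for each atom, and let $\{\bar a\}$ attack $a$. For each rule $a\leftarrow a_1,\dots,a_m,\mathtt{not}\ b_1,\dots,\mathtt{not}\ b_n$, let $\{a_1,\dots,a_m,\bar b_1,\dots,\bar b_n\}$ attack $\bar a$. For a fact, use a fresh unattacked attacker.

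Equation (1) says that $\mathcal L(\bar a)=1-\mathcal L(a)$ and that the restriction of $\mathcal L$ is supported. Since $P$ is tight, restriction is an order isomorphism onto the partial stable models. Moreover, $\bar a$ is undecided iff $a$ is. All five semantics are therefore captured.

For the width, add $\bar a$ to each bag containing $a$, and attach one extra bag for each attack. $\square$

**Proof of Lemma 2.** Place each clause at a node whose bag contains its variables. A node receives $2^{O(K)}$ distinct clauses. Let $\mathit{loc}_\nu(\xi)$ be the conjunction, over the clauses at $\nu$ not satisfied by $\xi$, of the disjunction of their $Y$-literals. For adjacent nodes $\nu,\nu'$ put
$$g_{\nu\to\nu'}(\xi)=\mathit{loc}_\nu(\xi)\wedge\bigwedge_{\mu}\bigvee_{\eta}g_{\mu\to\nu}(\eta).$$
Here $\mu$ ranges over the neighbours of $\nu$ other than $\nu'$, and $\eta$ over the assignments at $\mu$ that agree with $\xi$ on common variables.

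By induction on the size of $\nu$'s side of the edge, this gate says that $\xi$ extends to satisfy all clauses on that side. The output gates use the same formula with $\mu$ ranging over all neighbours. $\square$

**Proof of Theorem 3.** For each rule $a\leftarrow a_1,\dots,a_m,\mathtt{not}\ b_1,\dots,\mathtt{not}\ b_n$, take the clause
$$X_a\vee\neg X_{a_1}\vee\dots\vee\neg X_{a_m}\vee Y_{b_1}\vee\dots\vee Y_{b_n}.$$
Then $a\notin\Gamma(Y)$ iff some $X$ with $X_a=0$ satisfies these clauses. Only positive $Y$-literals occur. Lemma 2, with one more OR gate for each atom, gives a monotone circuit with a gate $N_a$ computing "$a\notin\Gamma(Y)$".

Evaluate this circuit at an interpretation $\mathcal I=\langle T,F\rangle$, using $\min$ and $\max$. A gate has value $1$ iff its Boolean value at $Y=T$ is $1$. It has value $0$ iff its Boolean value at $Y=\mathit{HB}_P\setminus F$ is $0$. Hence $1-N_a(\mathcal I)=\Omega_P(\mathcal I)(a)$.

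Identify the input $Y_a$ with $a$. Take arguments $g,\bar g$ for every input or gate $g$, with these attacks:

- for an AND gate $g$, each input $h$ of $g$ gives an attack from $\bar h$ to $g$, and $g$ attacks $\bar g$;
- for an OR gate $g$, each input of $g$ attacks $\bar g$, and $\bar g$ attacks $g$;
- for an atom $a$, the argument $N_a$ attacks $a$, and $a$ attacks $\bar a$.

The complete labellings are exactly the evaluations of the circuit at fixpoints of $\Omega_P$. Evaluation is $\sqsubseteq$-monotone, and it decides all gates when all atoms are decided. Restriction is therefore an order isomorphism that matches stable labellings with stable models. This gives the four semantics.

For the width, let each bag hold its atoms, the gates at that node and its neighbours, and their barred copies. $\square$

**Proof of Lemma 4.** Any condition on $K$ bits can be written as a CNF on those bits. A disjunction of local conditions spread over a subtree needs one extra bit per node: the top bit is true, and each bit implies the local condition or the bit of a child.

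To express $X=\Gamma(Y)$, store a linear order of each bag in $O(k\log k)$ bits, and require that:

1. the orders at adjacent nodes agree on common atoms;
2. $X$ is closed under the rules not deleted by $Y$;
3. each $a\in X$ heads an undeleted rule whose positive body atoms lie in $X$ and precede $a$ in the order at the rule's node.

If $X=\Gamma(Y)$, a linear order extending an order of derivation gives suitable local orders. Conversely, compatible local orders extend to one linear order of all atoms. Indeed, when bags are added from the root down, each new bag meets the earlier atoms only inside its parent's bag, where the orders agree. Condition 3 then gives $X\subseteq\Gamma(Y)$ by induction, and condition 2 gives the reverse inclusion.

Let $\varphi_1$ express $T\cap F=\emptyset$, $T=\Gamma(\mathit{HB}_P\setminus F)$ and $\mathit{HB}_P\setminus F=\Gamma(T)$. Its width is $O(k\log k)$.

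Using a second copy of $\varphi_1$, write a CNF of width $O(k\log k)$ saying that $\langle T',F'\rangle$ is partial stable and $T\subsetneq T'$. Lemma 2 gives a circuit that computes from $T$ whether this CNF is satisfiable. Let $\varphi_2$ consist of $\varphi_1$, the defining clauses of the gates, and the requirement that all output gates at the root be false. $\square$

**Proof of Theorem 5.** We use a guarded form of the standard encoding of satisfiability (cf. Dimopoulos and Torres 1996). Given a satisfiable CNF, add the clause $x\vee\neg x$ for each variable. Its *block* has the literals, the clauses and two further arguments $g,\bar g$. Complementary literals attack each other. Each clause is attacked by its literals, and attacks itself and $g$. The argument $g$ attacks $\bar g$, which attacks itself and every literal.

Self-attacking arguments are never $\mathtt{in}$. If $\bar g$ is $\mathtt{out}$, then $g$ is $\mathtt{in}$ and all clauses are $\mathtt{out}$. The whole block is then decided and describes a model of the CNF; call it *active*. Otherwise no argument of the block is $\mathtt{in}$; call it *idle*. In isolation, a block has one active complete labelling for each model, and one idle complete labelling, which is entirely undecided.

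An atom decided in the well-founded model has that value in all partial stable models. Make it unattacked if it is true, and give it a fresh unattacked attacker if it is false. Call the other atoms *open*.

*Item 1.* Take the block of $\varphi_1$. For each open atom $a$, add an argument $u_a$ attacked by itself, $\mathsf t_a$ and $\mathsf f_a$. Let $u_a$ and $\mathsf f_a$ attack $a$.

The idle labelling is grounded and restricts to the well-founded model. An active labelling describing $\mathcal M$ restricts to $\mathcal M$. Its undecided arguments are exactly $a$ and $u_a$ for the atoms $a$ undefined in $\mathcal M$, and the idle labelling has strictly more. All four claims follow.

*Item 2.* Take the blocks of $\varphi_1$ and $\varphi_2$, distinguished by superscripts. Let $\bar g^1$ attack $g^2$. For every atom $a$, let $\mathsf t_a^1$ attack $\neg\mathsf t_a^2$ and $\mathsf f_a^2$, and let $\mathsf f_a^1$ attack $\neg\mathsf f_a^2$ and $\mathsf t_a^2$. For open $a$, let $u_a$ be attacked by itself and by $\mathsf t_a^1,\mathsf f_a^1,\mathsf t_a^2,\mathsf f_a^2$. Let $u_a,\mathsf f_a^1,\mathsf f_a^2$ attack $a$.

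The complete labellings are of three kinds:

- Both blocks are idle. This labelling is grounded and restricts to the well-founded model.
- Only the first block is active, and it describes any partial stable model $\mathcal M$. The restriction is $\mathcal M$. Note that $\mathsf t_a^1$ being $\mathtt{in}$ makes $\mathsf f_a^2$ $\mathtt{out}$.
- Both are active, and they describe any pair $\mathcal M\sqsubseteq\mathcal M'$ with $\mathcal M$ partial stable and $\mathcal M'$ regular. The restriction is $\mathcal M'$, and only $a$ and $u_a$ for $a$ undefined in $\mathcal M'$ are undecided.

Every labelling of the first two kinds lies strictly below one of the third, and distinct labellings of the third kind are incomparable. The preferred labellings are thus those of the third kind. Stable and $L$-stable models are regular, so the description of the undecided sets gives the last two semantics.

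For the width in both items, replace each variable in a bag by its two literals, add the guards everywhere, and keep $a$ and $u_a$ wherever $a$ occurred. Attach one extra bag for each clause and each fresh attacker. $\square$

**Proof of Proposition 6.** We specify *items*, *conflicts* between them, and *requirements* of the form "$x$ needs a member of $Z$". Items are arguments, and a conflict is a mutual attack. A requirement is a self-attacking argument that attacks $x$ and is attacked by the members of $Z$. The admissible sets are then the conflict-free sets of items that meet the requirements of all their members. The preferred labellings accept exactly the maximal admissible sets.

Discard rules whose head occurs in their positive body; this does not change $\Gamma$. Take conflicting items $\mathsf t_a,\mathsf f_a$ for each atom, and an item for each rule. For distinct atoms $b,a$ sharing a bag, take conflicting items $o_{ba},\bar o_{ba}$. The requirements are:

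- For each rule with head $a$, the item $\mathsf f_a$ needs some $\mathsf f_b$ with $b$ positive in the body or some $\mathsf t_b$ with $b$ negated in it.
- $\mathsf t_a$ needs a rule with head $a$. Such a rule needs $o_{ba}$ for each positive body atom $b$, and $\mathsf f_b$ for each negated atom $b$.
- $o_{ba}$ needs each of $\mathsf t_b$, $\mathsf t_a$ and $\bar o_{ab}$. For each third atom $c$ in a common bag with $a$ and $b$, it also needs $\bar o_{cb}$ or $o_{ca}$.
- $\bar o_{ba}$ needs $\mathsf t_a$.

In an admissible set, the relation $o$ is acyclic. Cycles of length two are excluded directly. Any longer cycle has three consecutive vertices in one bag, because the graph of atoms sharing a bag is chordal and each of its cliques lies in a bag. The third requirement then shortens the cycle.

Let $\mathcal I=\langle T,F\rangle$ be the interpretation described by the set. Induction along $o$ gives $T\subseteq\Gamma(\mathit{HB}_P\setminus F)$, and the first requirement gives $F\cap\Gamma(T)=\emptyset$. So $\mathcal I\sqsubseteq\Omega_P(\mathcal I)$. Iterating $\Omega_P$ shows that $\mathcal I$ lies below a partial stable model, hence below a regular one.

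The set extends to an admissible set describing any given partial stable model $\mathcal M\sqsupseteq\mathcal I$. Add the missing items $\mathsf t_a$ and $\mathsf f_a$, and order the newly true atoms by a derivation in $\mathcal M$. For each such atom $a$, add its deriving rule and the items $o_{ba}$ for which $b$ is in $T$ or is an earlier new atom. Finally, for every true $a$, add $\bar o_{ba}$ wherever $o_{ba}$ is absent. There are no conflicts, and all requirements hold. The maximal admissible sets therefore describe exactly the regular models.

To display the model, let $a$ be attacked by $\mathsf f_a$ and by a self-attacking $u_a$, which $\mathsf t_a$ attacks. A bag holds $O(k^2)$ items for its atoms and their pairs. For each of its atoms it also holds $a$, $u_a$ and the requirement of $\mathsf t_a$. Rule items and all other requirements go into attached bags with at most two extra arguments each. $\square$

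### A.2 Theorems and Proofs from Section 4

**Proof of Lemma 7.** Given a legal orientation, traverse the tree depth-first, visiting first children first. On reaching a leaf $i$, every $p_{\mathit{sib}(i,h)}$ with $h\in S_\pi(i)$ has been derived, so $\rho_{i,S_\pi(i)}$ applies. In the end $p_\varepsilon$ is derived.

Conversely, a derivation of $p_\varepsilon$ derives every $p_v$. At each inner node, call second the child whose atom is first derived later. Suppose $p_i$ is first derived by $\rho_{i,S}$. For $h\in S$, the atom $p_{\mathit{sib}(i,h)}$ precedes $p_i$, and hence precedes the atom of the length-$h$ prefix of $i$. So $S\subseteq S_\pi(i)$. As $(i,S)\notin D$ and $D$ is a position, $(i,S_\pi(i))\notin D$. $\square$

**Proof of Lemma 8.** Put $\ell_d=(3^d-1)/2$, so that $\ell_0=0$ and $\ell_d=3\ell_{d-1}+1$. We use induction on $d$. The case $d=0$ is trivial.

For a child $c$ of the root, split the pairs $(i,S)$ with $i$ below $c$ into two games of depth $d-1$. The game $E_c$ has the pairs with $1\notin S$, and the game $F_c$ has those with $1\in S$. An orientation with first child $c$ is legal iff its restrictions to the two subtrees are legal in $E_c$ and $F_{1-c}$.

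Against such an orientation, a move below $c$ is a move in $E_c$ and affects no other subgame. A move below $1-c$ is a move in $F_{1-c}$ and otherwise affects only $E_{1-c}$.

At first, whenever Prover puts $c$ first, Adversary follows the inductive strategy in $E_c$. Both $F_0$ and $F_1$ stay untouched, so the position stays live. This phase ends when Prover puts first a child whose game $E_c$ has already had $\ell_{d-1}$ moves. By symmetry, say that $c=0$.

From that round on, Adversary plays as follows:

- If Prover puts $0$ first, Adversary makes any move in $E_0$.
- If Prover puts $1$ first, Adversary follows the inductive strategy in $E_1$ or $F_0$, choosing one that has had fewer than $\ell_{d-1}$ moves.

No move is ever made in $F_1$. Thus $E_1$ and $F_0$ change only through their own moves, and both stay live. So does the whole position.

This strategy runs out only when $E_1$ and $F_0$ have each had $\ell_{d-1}$ moves. By then $E_0$ has had at least $\ell_{d-1}+1$, giving at least $\ell_d$ rounds in all. $\square$

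**Proof of Lemma 9.** For a vector $\tau$ that belongs to some object, let $D_\tau$ be the union of the positions of all objects with that vector. We claim that the position $D_\tau$ is live.

Let $X$ be the least model of $Q_{D_\tau}$, and put $S_i=\{h\mid p_{\mathit{sib}(i,h)}\in X\}$. If $p_i\notin X$, then $(i,S_i)\in D_\tau$. In that case choose $\omega_i$ with vector $\tau$ and $(i,S_i)\in D(\omega_i)$. For the other leaves, choose any object with vector $\tau$.

Let $D'$ be the mixed position. For each leaf with $p_i\notin X$, it contains every $(i,S)$ with $S\subseteq S_i$. Hence $X$ is closed under $Q_{D'}$. By Mixing, $Q_{D'}$ derives $p_\varepsilon$. So $p_\varepsilon\in X$, proving the claim.

By Lemma 7, choose an orientation $\pi_\tau$ legal for $D_\tau$. Let Prover maintain an object $\omega$ whose position is the current one, and name $\pi=\pi_{\tau(\omega)}$. This is legal because $D(\omega)\subseteq D_{\tau(\omega)}$. Let Adversary follow Lemma 8.

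In each of the first $(3^d-1)/2$ rounds, the new position is live. Extension supplies an object $\omega'$ for it with $\tau(\omega)\sqsubseteq\tau(\omega')$. The new position contains a pair $(i,S_\pi(i))\notin D_{\tau(\omega)}$, so $\tau(\omega')\ne\tau(\omega)$. Each round therefore decides at least one more of the $\ell$ entries. $\square$

**Proof of Lemma 10.** The size bound is immediate. For the width, give each tree node the bag of atoms $p_v$ where $v$ is that node, an ancestor, a sibling of one of these, or a child. These bags have at most $2d+1$ atoms.

Below each leaf, attach a bag for each cell $e$, adding $x_e$. Below that, attach a bag for each $S$, adding $c_{e,S}$ and $c'_{e,S}$. Also attach to the bag of $e$ a bag with just the $2r+4$ atoms $x_e,u,a_1,a_2,b_j^0,b_j^1$. Below it, add $y_s,y'_s$ for each slot. Below each slot's bag, replace $y'_s$ by $c_{s,z},c'_{s,z}$ for each key. The largest bag has $2r+7=10d+15$ atoms.

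The choice rules and the locks form a tight subprogram in which no $p_v$ occurs, and no $p_v$ is negated anywhere. By the definition of $\Omega_P$, the partial stable models of $P_d$ are therefore the supported interpretations of this subprogram, each extended in one way. The true atoms $p_v$ are derived using the rules (2) whose last two literals are true. The non-false ones are derived using those whose last two literals are not false. This extension is $\sqsubseteq$-monotone, and item 1 follows.

Now fix two-valued choices and consider one lock. In a supported interpretation $u$ cannot be true, and it is false iff $a_1$ and $a_2$ are both true. There are two cases.

- If $u$ is undefined, no $b_j^0$ or $b_j^1$ is true, so all of them are undefined. Then $x_e$ is undefined. The atom $a_\sigma$ is undefined if side $\sigma$ offers a key, and false otherwise. These values are always supported, which proves the existence claim.
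- If $u$ is false, both sides offer a key whose atoms $b_j^{z_j}$ are all true. Since $b_j^0$ and $b_j^1$ cannot both be true, the keys coincide. Conversely, any common key gives supported, two-valued values with $u$ false and $x_e$ true.

This proves item 2. When a common key exists, the values of the second case lie strictly above those of the first. A regular model must then be in the second case, which proves item 3. $\square$

**Proof of Lemma 11.** If $(x,R)$ is a port, the subtree of bags containing $x$ includes a deleted edge with an end in $R$. There are $2|C|$ such ends, each with at most $w+1$ vertices. Monotonicity follows from that of $\min$ and $\max$.

Let $(x,R')$ be a port for $C'\subseteq C$. Every $C$-region $R\subseteq R'$ containing $x$ gives a port $(x,R)$. The entry at $(x,R')$ is the maximum or the minimum of the entries at these ports.

For pasting, note that in a complete labelling the value of a vertex contained in several regions is determined by its entries. The labellings $\mathcal L_R$ thus agree on such vertices, and the combined assignment is well defined.

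If a vertex is contained only in $R$, all its neighbours are contained in $R$, so its equation holds as in $\mathcal L_R$. If it is contained in several regions, the contribution of each region $R$ is computed from vertices of $R$, so it equals the common trace entry. Its equation holds too, and the trace is unchanged. $\square$

**Proof of Lemma 12.** Repeat the following step $q-1$ times. Take a lowest node whose remaining subtree includes the own leaves of at least $s$ members of some set not yet served. Detach this subtree, and let it serve that set.

Since the node is lowest and has at most two children, its subtree includes fewer than $2s$ own leaves from each set that was unserved. After at most $q-1$ steps, every unserved set therefore has at least $2s$ own leaves left. In particular, the root is never detached. The remaining tree serves the last set. $\square$

**Proof of Theorem 13.** Let the SETAF have treewidth $w$, and fix a decomposition as in Section 4.3. We may assume $w+1\le n$, since otherwise the bound holds.

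*Step 1: assigning rules and keys.* Apply Lemma 12, with $q=s=n$, to the sets $\{x_e\mid e\text{ a cell of }i\}$. We get a set $C_0$ of $n-1$ tree edges, and for each leaf $i$ a region $R_i$ containing $x_e$ for $n$ cells $e$ of $i$.

Call these cells *selected*, and name them by the $n$ pairs $(i,S)$. For $e=(i,S)$, fix $c_{e,S}$ to be true. Fix all other atoms $c_{e,S'}$, in all cells, to be false.

For each selected cell $e$, apply Lemma 12 to the whole decomposition again, with $q=2$ and $s=m$, using the atoms $y_s$ of the two sides. This gives a tree edge $\gamma_e$. One of the two resulting parts contains $y_s$ for $m$ slots of side $1$, and the other does so for $m$ slots of side $2$. On each side, assign the $m$ keys bijectively to these slots, and fix the corresponding atoms $c_{s,z}$ to be true. Fix all other atoms $c_{s,z}$ to be false.

Let $C$ consist of $C_0$ and the edges $\gamma_e$. Then $|C|\le2n^2$. By Lemma 11, the number of $C$-traces is at most $3^{4n^3}\le2^{7n^3}$.

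*Step 2: opening locks.* Let $D$ be any set of selected cells. A *$D$-labelling* is a complete labelling that decides all choice atoms, respects the values fixed in Step 1, and, among selected cells, labels $x_e$ as $\mathtt{in}$ exactly for $e\in D$.

A *setting for $D$* is a family $(A_e)$ of sets of keys, indexed by the selected cells outside $D$. A $D$-labelling *realises* it if, in each such cell, side $1$ offers exactly $A_e$ and side $2$ offers exactly its complement. Call a $C$-trace $\theta$ *rich for $D$* if at least a fraction
$$\delta_D=2^{-8n^3(|D|+1)}$$
of the settings for $D$ are realised by $D$-labellings with trace $\theta$.

Some trace is rich for $\emptyset$. Indeed, by Lemma 10 each setting occurs in a partial stable model that decides all choices and leaves every selected $x_e$ undefined. That model is the restriction of a complete labelling, and there are at most $2^{7n^3}$ traces.

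**Claim.** If $\theta$ is rich for $D$ and $e\notin D$ is selected, then some $\theta'\sqsupseteq\theta$ is rich for $D\cup\{e\}$.

Each setting $\alpha$ for $D\cup\{e\}$ has $2^m$ extensions to a setting for $D$. Call $\alpha$ *good* if at least two of them are realised by $D$-labellings with trace $\theta$. Since $|D|+1\le n^2$, we have $\delta_D\ge2^{-8n^5}\ge2\cdot2^{-m}$. The fraction of good settings is therefore at least
$$\delta_D-2^{-m}\ge\delta_D/2 .$$

Fix a good $\alpha$. Take two such labellings $\mathcal L,\mathcal L'$, whose sets at $e$ are $A\ne A'$. Exchanging them if necessary, choose a key $z\in A\setminus A'$. Paste $\mathcal L$ on all $C$-regions in the part of $\gamma_e$ belonging to side $1$, and $\mathcal L'$ on the others.

The result is complete and has trace $\theta$. Each of its labels comes from $\mathcal L$ or $\mathcal L'$. So it decides all choices, respects the fixed values, labels $x_{e'}$ as $\mathtt{in}$ for $e'\in D$, and makes the offers prescribed by $\alpha$. In the lock of $e$, both sides now offer $z$.

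Extend the result to a preferred labelling. This keeps all decided labels, and its restriction is a regular model. By Lemma 10(3), $x_e$ is true. By Lemma 10(2), $x_{e'}$ is undefined for every selected $e'\notin D\cup\{e\}$. We have obtained a $(D\cup\{e\})$-labelling that realises $\alpha$ and has a trace $\sqsupseteq\theta$.

Some one trace $\theta'$ arises in this way for at least a fraction $(\delta_D/2)\,2^{-7n^3}\ge\delta_{D\cup\{e\}}$ of all settings. This proves the claim.

*Step 3: applying Lemma 9.* The objects are the pairs $(D,\theta)$ in which $D$ is a live position, viewed as a set of selected cells, and $\theta$ is rich for $D$. The vector of such an object is the $C_0$-trace determined by $\theta$.

Extension follows by applying the claim once for each added cell. The resulting vectors increase because $C_0$-entries are maxima or minima of $C$-entries.

For Mixing, take objects $(D_i,\theta_i)$ with a common vector. Choose a $D_i$-labelling $\mathcal L_i$ with $C$-trace $\theta_i$. Its restriction is partial stable and $D_i$ is live, so $p_\varepsilon$ is not $\mathtt{out}$ in $\mathcal L_i$, by Lemma 10(1).

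Paste along $C_0$, using $\mathcal L_i$ on $R_i$. Since $R_i$ contains the atoms $x_e$ of the selected cells of $i$, the result is a $D'$-labelling for the mixed position $D'$. Its label for $p_\varepsilon$ comes from some $\mathcal L_i$, so it is not $\mathtt{out}$. Its restriction is partial stable, and Lemma 10(1) shows that $D'$ is live.

The vectors have at most $2(n-1)(w+1)$ entries. Lemma 9 now gives
$$w+1\ \ge\ \frac{3^d-1}{4(2^d-1)}\ \ge\ \frac14\left(\frac32\right)^d .$$
For the final statement, take $d=\lfloor(k-14)/10\rfloor$ and use Theorem 3 for the upper bound. $\square$

**Proof of Theorem 14.** Take atoms $q_1,\dots,q_{2h}$, and let $s$ be the number of positive rules over them. Take two groups of $4s$ cells. Each cell $e$ has a choice atom $x_e$. For every positive rule $\rho$ over the $q_j$, it also has a choice atom $c_{e,\rho}$ and a copy of $\rho$ with $c_{e,\rho}$ and $x_e$ added to the body. The treewidth is at most $2h+2$.

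Consider a SETAF of treewidth $w$ capturing the partial stable models. Lemma 12 gives two regions, each containing $x_e$ for $s$ cells of one group. Fix the atoms $c_{e,\rho}$ so that, in each region, these cells represent the $s$ rules bijectively. All other cells represent no rule.

Consider the $(h!)^2$ orderings of the $q_j$ that put odd-indexed atoms in odd places and even-indexed atoms in even places. For each place, take the rule deriving its atom from all earlier atoms. Use the atoms $x_e$ to switch on the rules for odd places in the first region and those for even places in the second. Switch off all other cells. This gives a stable model with every $q_j$ true. Choose a complete labelling that restricts to it.

Suppose two different orderings give the same trace. Paste their labellings, one on each region. Every $q_j$ remains $\mathtt{in}$.

Consider the first place where the orderings differ. The common prefix, together with the atom that the responsible region derives at that place, is closed under the rules now switched on. It omits the atom that the other ordering has at that place. The pasted labelling therefore does not restrict to a partial stable model, a contradiction.

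Hence all these traces differ, and $3^{2(w+1)}\ge(h!)^2$. $\square$

### A.3 Theorems and Proofs from Section 5

**Proof of Corollary 15.** If $P'$ has treewidth $k'$, Proposition 1 gives a SETAF of treewidth $O(k'+1)$ that captures both semantics of $P_d$. Apply Theorem 13. $\square$

**Proof of Theorem 16.** Take a decomposition of $\psi$ of width $w$. As in Step 1 of the proof of Theorem 13, choose regions $R_i$, select cells $(i,S)$, and fix the atoms $c_{e,S}$.

For a live position $D$, start from these fixed values and $x_e=1$ for $e\in D$. Let $\alpha_D$ be the closure under unit propagation, with unassigned variables given the value $\frac12$. Setting all other $x_e$ to false gives a stable model in which $p_\varepsilon$ is true. By assumption 1, $\alpha_D$ has no conflict and does not falsify $p_\varepsilon$.

Apply Lemma 9 with the live positions as objects. The vector of $D$ is the restriction of $\alpha_D$ to the variables contained in more than one region. There are at most $(n-1)(w+1)$ of these. Extension holds because unit propagation is monotone.

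For Mixing, combine assignments $\alpha_{D_i}$ having equal vectors, using $\alpha_{D_i}$ on $R_i$. Each clause lies in one bag, so the combination has no conflict and is closed under unit propagation. It includes the starting values for the mixed position and does not falsify $p_\varepsilon$. Unit propagation from those values thus does not falsify $p_\varepsilon$. By assumption 2, the mixed position is live.

Hence $(n-1)(w+1)\ge(3^d-1)/2$, which gives the bound. $\square$
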